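# Controllability maximization of large-scale systems uses only logarithmically many independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Takeda design the input matrix of an $n$-node network by maximizing the trace of the controllability Gramian under a sparsity constraint and a box constraint. We ask how many independent inputs an optimal design has. For every connected network and almost every choice of self-loops, all optimal input matrices have rank at most $(1+o(1))\log_2 n$, however many inputs and nonzero entries are allowed. On every connected positive network, the largest generic rank is exactly the largest number of distinct parts in a vertex of an integer partition polytope. It equals $\lfloor\log_2(n+1)\rfloor$ when the budget just suffices to actuate each node separately. We also determine the cost of this collapse. For generic state matrices of norm at most one and a fixed horizon, the normalized worst-case control energy of every optimal design is at least $4^{n-o(n)}$, and the base $4$ is best possible.

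## I. Introduction

Controllability of a large network is a matter of degree, and the degree depends strongly on the number of independent inputs. For the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\tag{1}$$
this number is $\operatorname{rank}B$.

The authors of [2], [3] gave conditions under which the control energy of a discrete-time network is exponential in $n/m$. In [4], the best energy at a prescribed rank was studied, with sharp asymptotics for fixed $n$ and vanishing horizon. For designing $B$, a popular objective is the trace of the controllability Gramian, because it is additive over columns [5]. Examples in [2] show that selecting control nodes by this objective can give a poor worst-case energy. In these works, a small rank is imposed on the designer. In particular, selecting $m$ distinct nodes always gives rank $m$.

Sato and Takeda [1] instead maximize the trace over all matrices with bounded entries, at most $s$ of which are nonzero. The $m$ columns share one budget, so the rank is an outcome of the optimization. However, the experiments in [1] use only $m=1$, and we know of no study of this outcome. We therefore ask how many independent inputs the optimal solutions have, and how well they control the network.

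Our answers are the following.

- For every connected network and almost all self-loops, every optimal solution has rank at most a combinatorial quantity $\rho(n,m,s)\le\log_2n+O(\log\log n)$. For $m=s=n$, where $B=I_n$ is feasible, this quantity is $\lfloor\log_2(n+1)\rfloor$.
- For all $n,m,s$, the bound is attained on every connected positive network by an open set of self-loops. This follows from a realization theorem: up to a linear term and a positive factor, self-loops alone can give the single-input optimal value any dependence on $s$.
- For generic $A$ with $\|A\|\le1$ and horizon $n^\alpha$, $\alpha<1$, the least normalized worst-case energy of an optimal solution is $4^{(1-\alpha)n+o(n)}$. For signed systems, polynomial energy first becomes possible at horizons of order $n/\log n$.

The counting argument that bounds $\rho$ is known from integer programming [6], [7] and from partition polytopes [8]. The argument that turns a rank bound into an energy lower bound is also standard [2], [4]. What is new is the exact link between these polytopes and optimal input matrices, the genericity and realization theorems behind it, and the sharp energy exponent.

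Section II states the problems. Section III determines the rank, and Section IV the energy. Section V gives an example, and Section VI concludes.

*Notation:* We assume $n\ge2$ and write $[k]:=\{1,\dots,k\}$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $e_i:=\mathbf 1_{\{i\}}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. The number of nonzero entries is $\|\cdot\|_0$; for a vector we call it the *size*. A matrix is *ternary* if its entries lie in $\{-1,0,1\}$. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order.

## II. Problem settings

For a horizon $T>0$, define
$$\mathcal C_T(B):=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad G(A):=\int_0^Te^{A^\top t}e^{At}dt .$$
The matrix $G=G(A)$ is positive definite. The objective of [1] is $h(B):=-\operatorname{tr}\mathcal C_T(B)$. If $B$ has columns $b_1,\dots,b_m$, then
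$$-h(B)=\langle BB^\top,G\rangle=\sum_{j=1}^m b_j^\top Gb_j.\tag{2}$$
For $s\in[nm]$, the following problems were posed in [1].

> **Problem 1:** For a real matrix $A$, minimize $h(B)$ subject to $\|B\|_0\le s$ and $-1\le B_{ij}\le1$ for all $i,j$.

> **Problem 2:** For a Metzler matrix $A$, minimize $h(B)$ subject to $\|B\|_0\le s$ and $0\le B_{ij}\le1$ for all $i,j$.

"Optimal" means globally optimal unless stated otherwise. We assess a design by
$$\mathcal E(A,B):=\frac{\|B\|_F^2}{\lambda_{\min}(\mathcal C_T(B))}\in(0,\infty].$$
This is the energy needed to reach the worst unit target from the origin, after scaling $B$ to unit Frobenius norm. For comparison, $\|A\|\le1$ implies $\mathcal E(A,I_n)\le 2n/(1-e^{-2T})$.

We write $A=N-\operatorname{diag}(a)$, where the *network* $N$ has zero diagonal and $a\in\mathbb R^n$ lists the *self-loops*. There is an edge $j\to i$ of weight $N_{ij}$ whenever $N_{ij}\ne0$. We call $N$ *connected* if some node is reachable from every node. This covers connected undirected graphs and strongly connected digraphs. We call $N$ *positive* if $N\ge0$.

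Finally, $A$ is *generic* (for the given $T$) if $\langle X,G(A)\rangle\neq0$ for every nonzero symmetric integer matrix $X$. Theorem 2 justifies the name.

## III. Rank of optimal solutions to Problems 1 and 2

A *profile* is a vector $z=(z_0,\dots,z_n)$ of nonnegative integers with
$$\sum_k z_k=m,\qquad\sum_k kz_k=s .$$
A matrix $B$ with $\|B\|_0=s$ has the profile in which $z_k$ counts the columns of size $k$. Let $P(n,m,s)$ be the convex hull of all profiles, and put
$$\rho(n,m,s):=\max_{z\text{ a vertex of }P(n,m,s)}\big|\{k\ge1: z_k>0\}\big| .$$

In the next lemma, part (a) is the pigeonhole argument of [6], and the bound in (c) is due to Shlyk [8]. Binary vertices as in (b) also appear in [7]. We include the short proof.

**Lemma 1.**

(a) $\rho(n,m,s)\le\log_2n+2\log_2\log_2n+5$.

(b) Let $r\ge0$ and $2^{r+1}\le n+1$. Let $z^{(r)}$ have one column of each size $1,2,4,\dots,2^{r-1}$, one column of size $n-2^r+1$, and $n-r-1$ zero columns. Then $z^{(r)}$ is a vertex of $P(n,n,n)$.

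(c) $\rho(n,n,n)=\lfloor\log_2(n+1)\rfloor$.

*Proof.* (a) Let $z$ be a vertex, $K:=\{k\ge1:z_k>0\}$, and $r:=|K|$. If distinct sets $I,J\subset K$ had equal cardinalities and equal sums, then $z$ would be the midpoint of the profiles $z\pm(\mathbf 1_I-\mathbf 1_J)$. Hence
$$2^r\le1+\sum_{j=1}^rjn\le2nr^2.$$
Since $r\le n$, this gives $r\le4\log_2n$. Substituting that bound into the right-hand side gives (a).

(b) The size $p:=n-2^r+1$ satisfies $p\ge2^r$ and $2p>n$. On the face where only the listed sizes occur, maximize successively $z_p,z_{2^{r-1}},\dots,z_2,z_1$. Each maximum is $1$, so the last face is $\{z^{(r)}\}$.

(c) If $m=s=n$, every partition of $n$ becomes a profile by adjusting $z_0$. The argument in (a) then shows that all subsets of $K$ have distinct sums in $\{0,\dots,n\}$. Thus $2^{|K|}\le n+1$, and (b) gives equality in (c). $\square$

**Lemma 2.** Every locally optimal solution to Problem 1 or 2 is ternary and has exactly $s$ nonzero entries.

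*Proof.* By (2), $-h$ is a strictly convex function of each single entry. In Problem 2 it is also strictly increasing on $[0,1]$, because $G\ge0$ and $B\ge0$. Hence any entry that can be varied without violating the sparsity constraint has modulus $1$. This applies to all nonzero entries. If $\|B\|_0<s$, it would also apply to a zero entry, which is impossible. $\square$

Algorithm 1 modifies a design only by deleting some columns and duplicating others.

> **Algorithm 1** Column recombination for Problems 1 and 2.
> 1. Take a feasible $B$ with $\|B\|_0=s$. For each size $k$ occurring in $B$, choose a column $c_k$ of that size with the largest value $w_k:=c_k^\top Gc_k$.
> 2. Among the profiles using only these sizes, find the one that maximizes $(\sum_kw_kz_k,z_0,\dots,z_n)$ lexicographically.
> 3. Return a matrix $B'$ consisting of $z_k$ copies of each $c_k$.

Step 2 takes $O(n^2ms)$ additions and comparisons, by dynamic programming over the numbers of columns and nonzero entries used.

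**Theorem 1.** For every admissible $A$, each of Problems 1 and 2 has an optimal solution of rank at most $\rho(n,m,s)$. If $A$ is generic, every optimal solution has rank at most $\rho(n,m,s)$, and Algorithm 1 strictly improves every ternary input of larger rank.

*Proof.* The output $B'$ is feasible. The profile of $B$ competes in Step 2, so (2) gives $h(B')\le h(B)$. The selected profile is a lexicographic maximum over a face of $P(n,m,s)$, and hence a vertex. Thus $\operatorname{rank}B'\le\rho(n,m,s)$. An optimal $B$ exists by compactness and is a valid input by Lemma 2. This proves the first claim.

Now let $A$ be generic and $B$ ternary. If $h(B')=h(B)$, the symmetric integer matrix $BB^\top-B'B'^\top$ is orthogonal to $G$, so it vanishes. Then $\operatorname{rank}B=\operatorname{rank}B'\le\rho(n,m,s)$. Together with Lemma 2, this proves the remaining claims. $\square$

The next two subsections show that the hypothesis holds almost everywhere and that the bound is exact.

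### A. Almost all self-loops are generic

**Theorem 2.** Let $N$ be connected, with weights of arbitrary signs, and let $T>0$. Then $N-\operatorname{diag}(a)$ is generic for almost every $a\in\mathbb R^n$.

*Proof.* Fix a symmetric $X\neq0$. The function $f(a):=\langle X,G(N-\operatorname{diag}(a))\rangle$ is real analytic. A nonzero analytic function vanishes only on a null set, and there are countably many integer matrices. It therefore suffices to show that $f\not\equiv0$. Suppose that $f\equiv0$.

First, we expand $G$ for strong damping. Let $d\in(0,\infty)^n$ and $D:=\operatorname{diag}(d)$. As $\varepsilon\downarrow0$,
$$\varepsilon^{-1}G(N-D/\varepsilon)=\int_0^{T/\varepsilon}e^{(\varepsilon N-D)^\top t}e^{(\varepsilon N-D)t}dt=Y(\varepsilon)+O(e^{-T\min_id_i/\varepsilon}),$$
where $Y(\varepsilon)$ is the integral over $[0,\infty)$. It solves
$$DY+YD=I_n+\varepsilon(N^\top Y+YN),$$
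so it has a convergent expansion $\sum_q\varepsilon^qY^{(q)}$. Since $f\equiv0$,
$$\langle X,Y^{(q)}\rangle=0\qquad\text{for all }q\ge0\text{ and }d\in(0,\infty)^n.\tag{3}$$
The Lyapunov equation gives $Y^{(0)}=(2D)^{-1}$ and
$$(d_i+d_j)Y^{(q)}_{ij}=\sum_k\big(N_{ki}Y^{(q-1)}_{kj}+N_{kj}Y^{(q-1)}_{ik}\big).$$
Consequently,
$$Y^{(q)}_{ij}=\sum\frac{\text{product of the weights of the edges used}}{\prod_{t=0}^q(d_{i_t}+d_{j_t})}.\tag{4}$$
The sum runs over sequences $(i_0,j_0),\dots,(i_q,j_q)$ with $(i_0,j_0)=(i,j)$ and $i_q=j_q$, in which each step moves one coordinate along an edge.

Next, we isolate one entry of $X$. Let
$$\Delta(i,j):=\min_k\{\operatorname{dist}(i,k)+\operatorname{dist}(j,k)\},$$
where dist is the directed distance. This is finite because $N$ is connected. Among the pairs with $X_{ij}\ne0$, choose one that minimizes $q:=\Delta(i,j)$. Choose a node $k$ attaining the minimum in $\Delta(i,j)$, and shortest paths $\Pi_1$ from $i$ to $k$ and $\Pi_2$ from $j$ to $k$. Any two such paths meet only at $k$, since another common node would give $\Delta(i,j)<q$.

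Let $U$ be the node set of $\Pi_1\cup\Pi_2$. Every pair in $U\times U$ other than $(i,j)$ and $(j,i)$ can reach a common node along these paths in fewer than $q$ steps in total. Its entry in $X$ is therefore zero. Letting $d_u\to\infty$ for all $u\notin U$ in (3), we find that the terms of (4) for $(i,j)$ that stay inside $U$ sum to zero.

Finally, multiply this sum by $d_k$ and let $d_k\downarrow0$. In each sequence, $i_t\neq j_t$ for $t<q$. Hence exactly the sequences ending at $(k,k)$ survive. Their coordinates follow shortest paths from $i$ and from $j$ to $k$ inside $U$. The first path avoids $\Pi_2\setminus\{k\}$, so it uses only nodes of $\Pi_1$. These nodes have distinct distances from $i$, so the path is $\Pi_1$. Likewise, the second path is $\Pi_2$.

All surviving terms thus have the same nonzero numerator and positive denominators, and there is at least one. Their sum is nonzero, a contradiction. $\square$

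### B. Every connected positive network attains the bound

We use the Poincaré–Miranda theorem [9]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonnegative on one of the two faces normal to $e_i$ and nonpositive on the other. The proof also uses the marginal vector of a supermodular function, an idea from Shapley's work on convex games [10].

**Theorem 3.** Let $N$ be connected and positive, and let $\kappa$ be at least four times every row sum and column sum of $N$. Let $T>0$, $w_0=0$, and $w_1,\dots,w_n\in\mathbb R$. There exist $a\in[\kappa,3\kappa]^n$ and $c,\delta>0$ such that $G=G(N-\operatorname{diag}(a))$ satisfies
$$b^\top Gb\le ck+\delta w_k\tag{5}$$
for all $k$ and all ternary $b$ of size $k$, with equality if and only if $b=\pm\mathbf 1_{[k]}$.

*Proof.* By rescaling time, we may assume $\kappa=1$. For $a\in[1,3]^n$, define
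$$g_i(a):=G_{ii}+2\sum_{j<i}G_{ij}.$$

First, we show that these $n$ numbers can be prescribed independently. Put $D:=\operatorname{diag}(a)$ and $R:=e^{At}-e^{-Dt}$. Iterating the variation-of-constants formula gives $0\le R\le e^{-t}(e^{Nt}-I_n)$. The row and column sums of $R$ are therefore at most $\beta:=e^{-t}(e^{t/4}-1)$. Hence
$$e^{A^\top t}e^{At}-e^{-2Dt}=e^{-Dt}R+R^\top e^{-Dt}+R^\top R$$
is nonnegative, with row sums at most $2e^{-t}\beta+\beta^2=e^{-3t/2}-e^{-2t}$. It follows that
$$g_i\ge c_+:=\int_0^Te^{-2t}dt\quad\text{if }a_i=1,$$
$$g_i\le c_-:=\int_0^T\big(e^{-6t}+2e^{-3t/2}-2e^{-2t}\big)dt\quad\text{if }a_i=3 .$$
The difference is
$$c_+-c_-=\int_0^Te^{-2t}\big(3-e^{-4t}-2e^{t/2}\big)dt.$$
The bracket is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$. As a function of $T$, the integral thus first increases from $0$ and then strictly decreases to $\frac32-\frac16-\frac43=0$. So $c_+>c_-$ for every $T>0$. By the Poincaré–Miranda theorem, $(g_1,\dots,g_n)$ takes every value in $[c_-,c_+]^n$.

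Next, we choose this value. Some node is reachable from all nodes, so one row of $e^{At}$ is strictly positive for $t>0$. By compactness, there is $\gamma>0$ with $G_{ij}\ge\gamma$ for all $i,j$ and all $a\in[1,3]^n$. Set $c:=(c_++c_-)/2$, and take $\delta>0$ with
$$\delta\sum_i|w_i-w_{i-1}|<\min\{\gamma,\,c_+-c\}.$$
Choose $a$ such that $g_i=c+\delta(w_i-w_{i-1})$ for all $i$. For any $S\subset[n]$,
$$\mathbf 1_S^\top G\mathbf 1_S=\sum_{i\in S}g_i-2\sum_{i\in S}\ \sum_{j<i,\ j\notin S}G_{ij}.$$
For $S=[k]$, this equals $ck+\delta w_k>ck-\gamma$. For any other $k$-element set, the double sum is nonempty, so the value is less than $ck+\gamma-2\gamma$.

Finally, all entries of $G$ are positive. A ternary $b$ with support $S$ therefore satisfies $b^\top Gb\le\mathbf 1_S^\top G\mathbf 1_S$, with equality only for $b=\pm\mathbf 1_S$. $\square$

For a profile $z$, let $\mathcal B(z)$ be the set of matrices that have $z_k$ columns of the form $\pm\mathbf 1_{[k]}$ for each $k$. These matrices have rank $|\{k\ge1:z_k>0\}|$.

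**Corollary 1.** Let $N,\kappa,T$ be as in Theorem 3, and let $z$ be a vertex of $P(n,m,s)$. There is $a\in[\kappa,3\kappa]^n$ such that, for all $A$ near $N-\operatorname{diag}(a)$, the optimal solutions to Problem 1 are exactly the members of $\mathcal B(z)$. If $A$ is Metzler, those to Problem 2 are the nonnegative members. In particular, on a nonempty open set of self-loops, all optimal solutions have rank $\rho(n,m,s)$.

*Proof.* Choose $w$ such that $z$ is the unique profile maximizing $\sum_kw_kz_k$. Since $\sum_kz_k=m$, we may assume $w_0=0$. Apply Theorem 3. By (2) and (5), a ternary matrix with profile $z'$ satisfies
$$-h(B)\le cs+\delta\sum_kw_kz'_k\le cs+\delta\sum_kw_kz_k,$$
with equality throughout exactly when $B\in\mathcal B(z)$.

All members of $\mathcal B(z)$ have the same $BB^\top$, and there are finitely many ternary matrices. Hence the set of maximizers is unchanged by small perturbations of $G$. Lemma 2 completes the proof. $\square$

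**Remark 1.** The authors of [1] observed that the slope of the computed index varies with $s$ when $m=1$, and proposed to study its dependence on the network. In Theorem 3, the optimal index is $cs+\delta w_s$. Thus every pattern of convex and concave stretches occurs on every connected positive network, although $\delta$ may be small.

**Remark 2.** Genericity is needed in Theorem 1. If $w=0$ in Theorem 3, then the nonsingular matrix $(\mathbf 1_{[1]},\dots,\mathbf 1_{[n]})$ is optimal for $m=n$ and $s=n(n+1)/2$. Connectivity cannot simply be dropped either. If $N=0$ and $s=nm$, every matrix with entries $\pm1$ solves Problem 1.

## IV. Control energy of optimal solutions

We fix the unit of time by requiring $\|A\|\le1$, and put $L:=n/\log_2n$. The horizon $T$ may depend on $n$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $A$, $m$ and $s$.

**Theorem 4.**

(a) Let $A$ be generic with $\|A\|\le1$, and let $B$ be optimal for Problem 1 or 2. If $T=o(L)$, then
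$$\ln\mathcal E(A,B)\ge(2-o(1))\,L\ln(L/T).$$
If $T\le L/4$ and $n$ is large, then $\mathcal E(A,B)\ge e^{L/4}$.

(b) Let $T=o(L)$ and $m=s=n$. For large $n$, there are a positive undirected path $N$ and a nonempty open set of self-loops on which $A$ is stable, $\|A\|<1$, and all optimal solutions to both problems satisfy
$$\ln\mathcal E(A,B)\le(2+o(1))\,L\ln(L/T).$$

(c) Let $T\ge\pi\lceil n/\lfloor\log_2(n+1)\rfloor\rceil$ and $m=s=n$. On a nonempty open set of stable matrices with $\|A\|<1$, all optimal solutions to Problem 1 satisfy $\mathcal E(A,B)\le2n$.

The open sets in (b) and (c) contain generic matrices, by Theorem 2 and Fubini's theorem. Since $2L\ln n=n\ln4$, parts (a) and (b) give the following.

**Corollary 2.** Let $T=\Theta(n^\alpha)$ with fixed $\alpha<1$. For either problem, the infimum of $\mathcal E(A,B)$ over generic $A$ with $\|A\|\le1$, all $m$ and $s$, and all optimal $B$ is
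$$4^{(1-\alpha)n+o(n)}.$$

### A. Proof of the lower bound (a)

Let $\bar\rho$ be the bound in Lemma 1(a), and put $q:=\lfloor(n-1)/\bar\rho\rfloor=(1+o(1))L$. By Theorem 1, $q\operatorname{rank}B<n$. Hence some unit vector $y$ satisfies $y^\top A^kB=0$ for all $0\le k<q$. The exponential series gives
$$\|y^\top e^{At}B\|\le\|B\|_F\,e^tt^q/q!.$$
Therefore
$$\lambda_{\min}(\mathcal C_T(B))\le\|B\|_F^2\,\frac{e^{2T}T^{2q+1}}{(2q+1)(q!)^2}.$$
For $T\le2q+1$, the inequality $q!\ge(q/e)^q$ yields
$$\ln\mathcal E(A,B)\ge2q\ln\frac{q}{eT}-2T .$$
This proves the claim for $T=o(L)$. The right-hand side decreases in $T$, and at $T=L/4$ it equals $(2\ln4-\frac52+o(1))L$. Since $2\ln4-\frac52>\frac14$, the second claim follows. $\square$

### B. Proof of the matching upper bound (b)

We first convert a bound on one Taylor coefficient into a bound on the Gramian.

**Lemma 3.** Let $\ell\ge1$ be an integer with $\theta:=T/\ell\le2^{-25}$. Suppose that $\|A\|\le1$, $\|y\|=1$, $\|b\|\le2^\ell$, and $|y^\top A^kb|\ge2^{-12\ell}$ for some $0\le k<\ell$. Then
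$$\int_0^T(y^\top e^{At}b)^2dt\ge T\,(2^{-21}\theta)^{2\ell}.$$

*Proof.* Let $p$ be the Taylor polynomial of degree $2\ell-1$ of $\varphi(\tau):=y^\top e^{AT\tau}b$. On $[0,1]$,
$$|\varphi-p|\le\frac{2^\ell e^TT^{2\ell}}{(2\ell)!}\le(e^3\theta^2/2)^\ell\le(2^{-21}\theta)^\ell .$$
The coefficient of $\tau^k$ in $p$ has modulus at least $2^{-12\ell}T^k/k!\ge2^{-12\ell}\theta^\ell$.

In the $i$th orthonormal Legendre polynomial on $[0,1]$, the coefficient of $\tau^k$ has modulus $\sqrt{2i+1}\binom ik\binom{i+k}k\le\sqrt{2i+1}\,8^i$. By the Cauchy–Schwarz inequality, each coefficient of $p$ has modulus at most
$$2\ell\,8^{2\ell}\|p\|_{L^2(0,1)}\le2^{8\ell}\|p\|_{L^2(0,1)}.$$
Thus $\|p\|_{L^2}\ge(2^{-20}\theta)^\ell$, and so $\|\varphi\|_{L^2}\ge(2^{-21}\theta)^\ell$. Substituting $t=T\tau$ gives the claim. $\square$

We now build the network. Put $r:=\lfloor\log_2L\rfloor$ and $\ell:=\lceil n/r\rceil=(1+o(1))L$. For large $n$, we have $2^r\le\ell$ and $2^{r+1}\le n+1$. Partition $[n]$ into undirected paths $Q_1,\dots,Q_r$, each with at most $\ell$ nodes, such that:

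- $Q_j$ starts at node $2^{j-1}$;
- $Q_1$ contains every node of $[2^{r-1}]$ that is not a power of two.

This is possible because $2^{r-1}\le\ell$ and $r\ell\ge n$. Give the edges of these paths weight $1/32$. Join the end of $Q_j$ to the start of $Q_{j+1}$ by an edge of weight $\eta\in[0,1/32]$. The row and column sums of $N$ are at most $1/16$. For $a\in[\frac14,\frac34]^n$, the matrix $A$ is negative definite, and its absolute row and column sums are at most $13/16$. In particular, $\|A\|<1$.

Let $b_j:=\mathbf 1_{[2^{j-1}]}$ for $j\in[r]$. For a unit vector $y$, set
$$\mu:=\max\{|y^\top A^kb_j|:\ j\in[r],\ 0\le k<\ell\}.$$

First, we bound $\mu$ from below when $\eta=0$. If $p_0,p_1,\dots$ are the nodes of one path, then
$$e_{p_{i+1}}=32(A+a_{p_i}I_n)e_{p_i}-e_{p_{i-1}},$$
where the last term is absent for $i=0$. By induction, $e_{p_i}$ is a combination of $e_{p_0},Ae_{p_0},\dots,A^ie_{p_0}$ whose coefficients have absolute sum at most $57^i$. Hence
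$$|y_p|\le57^\ell\max_{0\le k<\ell}|y^\top A^ke_{2^{j-1}}|\qquad(p\in Q_j).\tag{6}$$
Since $b_1=e_1$, this gives $|y_p|\le57^\ell\mu$ on $Q_1$.

For $j\ge2$, we have $e_{2^{j-1}}=b_j-b_{j-1}-f_j$, where $f_j$ is the indicator of a subset of $Q_1$. The vector $A^kf_j$ is supported on $Q_1$, and its entries have absolute sum at most $\ell$. Thus $|y^\top A^ke_{2^{j-1}}|\le(2+\ell\,57^\ell)\mu$ for $k<\ell$. By (6),
$$1=\|y\|\le\sqrt n\,57^\ell(2+\ell\,57^\ell)\,\mu .$$
Since $57<2^6$, for large $n$ we obtain
$$\mu>2^{-12\ell}.\tag{7}$$

Next, we connect the paths and tune the self-loops. By compactness, we can fix $\eta>0$ so small that (7) still holds for all unit $y$ and all $a\in[\frac14,\frac34]^n$. Now $N$ is a connected path. Apply Corollary 1 with $\kappa=1/4$ and the vertex $z^{(r)}$ of Lemma 1.

On a neighborhood of the resulting $a$, stability, $\|A\|<1$ and (7) persist, and every optimal $B$ has $b_1,\dots,b_r$ among its columns, up to sign. For large $n$, we also have $\|b_j\|\le\sqrt n\le2^\ell$ and $T/\ell\le2^{-25}$. Applying Lemma 3 to each unit $y$ gives $\lambda_{\min}(\mathcal C_T(B))\ge T(2^{-21}T/\ell)^{2\ell}$. Since $\|B\|_F^2=n$,
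$$\ln\mathcal E(A,B)\le\ln\frac nT+2\ell\ln\frac{2^{21}\ell}{T}=(2+o(1))\,L\ln\frac LT .\qquad\square$$

### C. Proof of the long-horizon bound (c)

Put $r:=\lfloor\log_2(n+1)\rfloor$, $\ell:=\lceil n/r\rceil$, and $z:=z^{(r-1)}$. Let $k_1<\dots<k_r$ be the positive sizes in $z$, and set $b_j:=\mathbf 1_{[k_j]}$ and $b_0:=0$. The vectors $u_j:=(b_j-b_{j-1})/\|b_j-b_{j-1}\|$ are orthonormal. For $B\in\mathcal B(z)$,
$$\sum_ju_ju_j^\top\preceq\sum_j(b_j-b_{j-1})(b_j-b_{j-1})^\top\preceq4BB^\top.\tag{8}$$

First, we choose dynamics that these inputs control well, using the phase alignment of [4]. Decompose $\mathbb R^n$ orthogonally into subspaces $V_j\ni u_j$ of dimensions $\ell_j\le\ell$. Let $S$ be a real skew-symmetric matrix that preserves each $V_j$ and has there the eigenvalues
$$\mathrm i\pi(2k-\ell_j+1)/T,\qquad0\le k<\ell_j.$$
After a real orthogonal change of basis in $V_j$, we may assume that all components of $u_j$ in an orthonormal eigenbasis of $V_j$ have modulus $\ell_j^{-1/2}$.

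We have $\|S\|\le\pi(\ell-1)/T<1$. Distinct frequencies on $V_j$ differ by nonzero multiples of $2\pi/T$. Hence $\int_0^Te^{St}u_ju_j^\top e^{S^\top t}dt$ is $T/\ell_j$ times the orthogonal projector onto $V_j$. By (8), $\mathcal C_T(B)\succeq(\pi/4)I_n$ at $A=S$. Thus $\mathcal E(A,B)<2n$ for all $A$ near $S$ and all $B\in\mathcal B(z)$.

Next, we perturb $S$ so that these inputs become optimal. Let $Y$ be symmetric and $A=S+\varepsilon Y$. The time derivative of $e^{A^\top t}e^{At}$ is $2\varepsilon e^{A^\top t}Ye^{At}$, so
$$G(A)=TI_n+\varepsilon\Phi(Y)+O(\varepsilon^2),\qquad\Phi(Y):=2\int_0^T(T-t)e^{-St}Ye^{St}dt .$$
In an eigenbasis of $S$, the map $\Phi$ multiplies each entry by $2\int_0^T(T-t)e^{\mathrm i\omega t}dt$ for some real $\omega$. This factor is $T^2$ if $\omega=0$. Otherwise its imaginary part is $2(\omega T-\sin\omega T)/\omega^2\ne0$. Hence $\Phi$ is a bijection of the real symmetric matrices.

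Let $G_0$ be the matrix $G$ constructed in the proof of Corollary 1 for the vertex $z$, on any connected positive network. Take $Y:=\Phi^{-1}(G_0)-\beta I_n$, with $\beta$ so large that $Y$ is negative definite. Then $A$ is stable for $\varepsilon>0$, and
$$G(A)=(T-\varepsilon\beta T^2)I_n+\varepsilon\,(G_0+O(\varepsilon)).$$
By Lemma 2, all candidates for optimality have $\langle BB^\top,I_n\rangle=n$, so the first term does not affect their comparison. For small $\varepsilon>0$, the optimal set is therefore $\mathcal B(z)$. As in Corollary 1, this persists in a neighborhood of $A$. $\square$

**Remark 3.** The proof of (a) uses optimality only through the rank bound. For generic $A$, it therefore applies to every ternary design that Algorithm 1 does not improve. We make no such claim for arbitrary stationary points of the projected gradient method in [1], or for nearly optimal matrices. Moving nonzero entries slightly into the interior of the box can raise the rank at a small cost in $h$.

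## V. Numerical example

The following example can be checked by hand. Let $n=m=s=7$ and
$$G=\operatorname{diag}(39,34,26,24,14,8,2)+3\,\mathbf 1_{[7]}\mathbf 1_{[7]}^\top .$$
The map $\lambda\mapsto\int_0^Te^{2\lambda t}dt$ is a bijection from $\mathbb R$ onto $(0,\infty)$. Hence, for each $T$, we have $G=G(A)$ for a symmetric $A$. The best ternary columns of size $k$ are $\pm\mathbf 1_{[k]}$, with the following values $v_k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $v_k$ | 42 | 85 | 126 | 171 | 212 | 253 | 294 |
| $v_k-42k$ | 0 | 1 | 0 | 3 | 2 | 1 | 0 |

In the last row, the partition $7=4+2+1$ scores $4$, and every other partition scores at most $3$. Up to signs and column order, the solution to Problem 1 is
$$B=(\mathbf 1_{[4]},\mathbf 1_{[2]},\mathbf 1_{[1]},0,0,0,0).$$
Its index is $298$, compared with $168$ for $I_7$. Its rank is $3=\log_28$, the largest possible for a generic seven-node system with this budget.

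## VI. Conclusion

The largest generic rank of a solution to the problems of [1] is logarithmic in $n$. It is given exactly by a partition polytope and is the same for all connected positive networks. For bounded generic dynamics and a fixed horizon, the best normalized worst-case energy among these solutions is $4^{n+o(n)}$, even when a feasible design with energy $O(n)$ exists. It remains open at which horizon polynomial energy first becomes possible for Problem 2, since the construction for Theorem 4(c) is not Metzler.
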